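# Sharp worst-case lower bounds for the minimum residual HSS iteration method with a tuned shift

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum residual Hermitian and skew-Hermitian splitting (MRHSS) method replaces the unit step sizes of the HSS method by exact line searches. We show that this can destroy the square-root convergence rate of HSS, even if the shift is tuned in hindsight. Over all systems whose positive definite Hermitian part has condition number at most $\kappa>1$, with no bound on the skew-Hermitian part, the worst-case iteration count of MRHSS with the best constant shift is exactly $\lceil \ln(1/\mathrm{tol})/\ln\frac{\kappa+1}{\kappa-1}\rceil$. For each tolerance it is attained by a real system of order eight. We also study a convection–diffusion problem that is periodic in the flow direction, with constant velocity $c$, mesh size $1/l$ and cell Péclet number at most one. For the best shift and the worst initial vector, MRHSS asymptotically needs $\Theta(1+c^2)$ iterations per digit when $c$ is large, while HSS needs $\Theta(l)$.

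**Keywords** Hermitian and skew-Hermitian splitting · Minimum residual · Lower bound · Iteration parameter

**Mathematics Subject Classification** 65F10 · 65N22

## 1 Introduction

Consider a linear system

$$Ax=b,\qquad A=H+S\in\mathbb C^{n\times n},$$

where $H$ is Hermitian and $S$ is skew-Hermitian. For $0<m<L$, let $\mathscr A(m,L)$ be the class of such matrices, of any order, with $mI\preceq H\preceq LI$. Put

$$\kappa=\frac Lm,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad \sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The HSS method of Bai, Golub and Ng [3] alternates between solves with $\alpha I+H$ and $\alpha I+S$. For $\alpha=\sqrt{mL}$ it contracts $\|(\alpha I+H)^{-1}r_k\|$ by the factor $\sigma$, where $r_k$ is the residual and $\|\cdot\|$ is the Euclidean norm. Consequently, whatever $S$ is,

$$\|r_k\|\le\sqrt\kappa\,\sigma^k\|r_0\|.\tag{1}$$

Yang, Cao and Wu [10] obtained the MRHSS method by minimizing the residual norm along each of the two HSS search directions. They gave a field-of-values bound for its convergence factor. With experimentally tuned shifts, it was the fastest method in all their tests.

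Later work has concentrated on guaranteeing convergence. Yang [9] changed the norm in the second line search. Ameri and Beik [2] used the shift $(m+L)/2$ in the skew-Hermitian half-step, which yields the factor $q$; see also [4, Proposition 1.1]. Beik, Benzi and Najafi-Kalyani [4] enlarged the line searches to planes. These results are upper bounds, and they leave open whether a well-tuned MRHSS method retains the rate in (1).

For a line search with one fixed matrix, slow convergence has been studied since Akaike [1]; see [5,8] for restarted Krylov methods. That theory does not cover MRHSS, where two different matrices alternate and both depend on a tunable parameter. For instance, if $S=0$, then the residual after the first half-step tends to zero as $\alpha\to0$.

In this work we prove two sharp lower bounds. The first shows that the factor $q$ cannot be improved on $\mathscr A(m,L)$. For any prescribed number of iterations, we construct one $8\times8$ system on which every constant shift gives a factor of nearly $q$ or worse. Larger systems also defeat all variable shifts whose increments in the skew-Hermitian half-step obey a bound fixed in advance.

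These systems have very large skew-Hermitian parts. The second bound shows that a loss of the same order occurs, for the worst initial vector, on a convection–diffusion problem in a periodic channel with cell Péclet number one.

Sect. 2 fixes the notation and recalls the upper bound. Sect. 3 determines the exact worst case. Sect. 4 treats the convection–diffusion problem and the weighted variant of the method, and Sect. 5 lists what remains open.

## 2 The MRHSS iteration method

We allow the shifts to differ between the half-steps and between iterations. Write

$$M_1(\omega)=A(\omega I+H)^{-1},\qquad M_2(\alpha)=A(\alpha I+S)^{-1},$$

and consider the residual recurrence

$$r_{k+1/2}=r_k-\beta_kM_1(\omega_k)r_k,\qquad r_{k+1}=r_{k+1/2}-\gamma_kM_2(\alpha_k)r_{k+1/2}.\tag{2}$$

**Method 1** (MRHSS with shifts $\omega_k\ge0$ and $\alpha_k>0$) *For $k=0,1,\dots$, choose $\beta_k$ in (2) to minimize $\|r_{k+1/2}\|$, and then choose $\gamma_k$ to minimize $\|r_{k+1}\|$.*

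The method of [10] has $\omega_k=\alpha_k=\alpha$. The HSS method has these shifts and $\beta_k=\gamma_k=1$.

For real data the minimizing step sizes are real. If $d$ is any nonzero real multiple of $M_1r$ or $M_2r$, the corresponding half-step maps $r$ to

$$r'=r-\eta d,\quad \eta=\frac{(r,d)}{\|d\|^2},\quad\text{so that}\quad (r',d)=0,\quad \|r'-r\|=\frac{|(r,d)|}{\|d\|}.\tag{3}$$

**Remark 1** Let $A\in\mathscr A(m,L)$ and $\alpha_k=\alpha=(m+L)/2$. Comparing $\gamma_k$ with the unit step gives the known estimate

$$\|r_{k+1}\|\le\|(\alpha I-H)(\alpha I+S)^{-1}\|\,\|r_{k+1/2}\|\le q\|r_k\|.\tag{4}$$

Estimate (4) credits the Hermitian half-step with no progress, and its shift ignores both $S$ and $r_0$. This raises two questions:

- Can a shift tuned to the particular system always improve on (4)?
- Can tuned MRHSS be much slower than HSS on a discretized differential equation?

## 3 The worst case of the MRHSS iteration method

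Fix $0<\theta<q$, an integer $K\ge1$ and a number $\Lambda\ge0$. We call the shifts $(\omega_k,\alpha_k)_{0\le k<K}$ *admissible* if

$$|\alpha_{k+1}-\alpha_k|\le\Lambda\qquad(0\le k\le K-2).\tag{5}$$

No upper bound is placed on $\alpha_0$ or on the $\omega_k$. We construct a system on which the Hermitian half-step is nearly idle for all admissible shifts.

Let $p=2$ if $\Lambda=0$, and $p=K+1$ otherwise. Choose $D=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with

$$m<\lambda_1<\dots<\lambda_p<L,\qquad \frac{\lambda_p-\lambda_1}{\lambda_p+\lambda_1}>\theta .$$

For the unit vector $u$ proportional to $\sqrt{\lambda_p}\,e_1+\sqrt{\lambda_1}\,e_p$, the last fraction equals $\min_\eta\|u-\eta Du\|$. Perturbing $u$ if necessary, we obtain a real unit vector $u_0$ with no zero entry and

$$\theta_0:=\min_\eta\|u_0-\eta Du_0\|>\theta .$$

Regard $\mathbb R^p\times\mathbb C\times\mathbb C^p$ as a real Euclidean space of dimension $3p+2$. Put $\mu=\lambda_p$ and define

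$$\begin{aligned}H(u,v,w)&=(Du+\delta\operatorname{Re}w,\ \mu v,\ \mu w+\delta u),\\ S&=sJ,\qquad J(u,v,w)=(0,iv,iw),\\ r_0&=(u_0,\varepsilon,0).\end{aligned}\tag{6}$$

Here $\varepsilon,s>0$ and $0<\delta\le\delta_0:=\min\{\lambda_1-m,L-\lambda_p\}$. The operator $H$ is symmetric, $S$ is skew-symmetric, and $A=H+S\in\mathscr A(m,L)$.

When $s$ is large, a small nonzero component $v$ forces the Hermitian step size to be tiny. Certain shifts make the other half-step annihilate $v$, and the coupled component $w$ then takes over its role. We shall choose $\varepsilon$, $\delta$ and $s$ in this order.

For $r=(u,v,w)$, the direction in (3) for the Hermitian half-step can be taken as

$$d=AY(\omega)r,\qquad Y(\omega)=(\omega+\mu)(\omega I+H)^{-1}.\tag{7}$$

With $Y(\infty)=I$, the function $Y$ is continuous on $[0,\infty]$ and $\|Y(\omega)\|\le\kappa$. For the skew-Hermitian half-step we take

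$$d=\alpha M_2(\alpha)r=(Du+\delta\operatorname{Re}(tw),\ zv,\ zw+\delta u),\qquad t=\frac{\alpha}{\alpha+is},\quad z=(\mu+is)t.\tag{8}$$

The first lemma disposes of large shifts.

**Lemma 1** *For all sufficiently small $\varepsilon$ the following holds. If $0<\delta\le\delta_0$, $s\ge\varepsilon^{-2}$, and the shifts are admissible with $\alpha_0\ge\varepsilon^{-2}$, then Method 1 applied to (6) satisfies $\|r_{k+1}\|>\theta\|r_k\|$ for $0\le k<K$.*

*Proof* The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ in this proof depend only on $m$, $L$ and $K$. Put $\zeta=\min\{\alpha_0,s\}$. For small $\varepsilon$, every $\alpha=\alpha_k$ lies in $[\alpha_0/2,2\alpha_0]$, and $\alpha,s\ge2\mu$. Hence

$$|t|\le1,\qquad |z|\asymp\zeta,\qquad \frac{\operatorname{Im}z}{|z|}=\frac{s(\alpha-\mu)}{|\alpha+is|\,|\mu+is|}\asymp\frac\zeta s.\tag{9}$$

We claim that, during the first $2K$ half-steps, the residual $r=(u,v,w)$ satisfies

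$$\|u-u_0\|\lesssim\varepsilon,\qquad \|w\|\lesssim|v|\lesssim\varepsilon,\qquad \zeta|v|\gtrsim\varepsilon^{-1},\qquad s|v|^2\gtrsim1.\tag{10}$$

This is true initially. Since there are only $2K$ half-steps, it suffices to show that each preserves (10) with new constants. We use the elementary inequality

$$|1-\eta\xi|\ge|\operatorname{Im}\xi|/|\xi|\qquad(\eta\in\mathbb R,\ 0\ne\xi\in\mathbb C).\tag{11}$$

*The Hermitian half-step.* Let $y=Y(\omega)r$, so that $d=Hy+Sy$ with $\|Hy\|\lesssim1$. The second component of $y$ is $v$. Thus $\|Sy\|\ge s|v|\gtrsim\varepsilon^{-1}$, and $\|d\|\ge\|Sy\|/2$ for small $\varepsilon$. The first component of $Sy$ vanishes, so $|(r,d)|\lesssim1+|v|\,\|Sy\|$. By (3) and (10),

$$\|r'-r\|\lesssim\frac1{s|v|}+|v|\lesssim|v|.$$

Moreover $v'=(1-\eta(\mu+is))v$, so $|v'|\ge|v|/2$ by (11). These two estimates preserve (10).

*The skew-Hermitian half-step.* By (8)–(10), we have $\|d\|\asymp\zeta|v|$ and $|(r,d)|\lesssim1+\zeta|v|^2$. Therefore

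$$\|r'-r\|\lesssim\varepsilon,\qquad|\eta|\lesssim\frac{\varepsilon}{\zeta|v|}.$$

In the identity $(r',d)=0$, the first component contributes $(u_0,Du_0)+O(\varepsilon)\ge m/2$. The other two must cancel it, which gives

$$|v'|+\|w'\|\gtrsim\frac1{\zeta|v|}.$$

On the other hand, $v'=(1-\eta z)v$ and $w'=(1-\eta z)w-\eta\delta u$, so

$$\|w'\|\lesssim|v'|+\frac{\varepsilon}{\zeta|v|}.$$

For small $\varepsilon$, these two inequalities imply $|v'|\gtrsim1/(\zeta|v|)$ and $\|w'\|\lesssim|v'|$. In particular $\zeta|v'|\gtrsim\varepsilon^{-1}$. By (9) and (11), we also have $|v'|\gtrsim\zeta|v|/s$. Multiplying the two lower bounds for $|v'|$ yields $s|v'|^2\gtrsim1$.

This proves (10). Hence $\|r_k\|=1+O(\varepsilon)$ for $k\le K$, and the lemma follows. □

For the remaining shifts we need an auxiliary symmetric iteration. The next proof perturbs the classical fact that successive residual ratios are nondecreasing for a fixed symmetric matrix; cf. [1,8].

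**Lemma 2** *Let $\alpha_k\ge0$ satisfy (5), and put $B_k=\operatorname{diag}(D,\alpha_k)$. Consider*

$$x_0=(u_0,\varepsilon),\qquad x_{k+1}=x_k-\eta_kB_kx_k,\qquad\eta_k=\frac{(x_k,B_kx_k)}{\|B_kx_k\|^2}.$$

*If $\varepsilon$ is sufficiently small, independently of the $\alpha_k$, then $B_kx_k\ne0$, $\eta_k>0$ and $\|x_{k+1}\|>\theta\|x_k\|$ for $0\le k<K$.*

*Proof* Write $x_k=(u_k,v_k)$ and $q_k=\|x_{k+1}\|/\|x_k\|$. Clearly $q_0\ge\theta_0/\sqrt{1+\varepsilon^2}$. Since $(x_{k+1},B_kx_k)=0$ and $(x_{k+1},x_k)=\|x_{k+1}\|^2$, symmetry of $B_{k+1}$ gives

$$(x_{k+2},x_k)=\|x_{k+1}\|^2-\eta_{k+1}(\alpha_{k+1}-\alpha_k)v_kv_{k+1}.$$

By the Cauchy–Schwarz inequality, as long as the iteration is defined,

$$q_{k+1}\ge q_k-\eta_{k+1}\Lambda\,\frac{|v_kv_{k+1}|}{\|x_k\|\,\|x_{k+1}\|}.\tag{12}$$

Choose $\Gamma\ge m$ with $K\Lambda\kappa/\Gamma<(\theta_0-\theta)/2$.

Suppose first that $\alpha_0\ge\Gamma+K\Lambda$. Then all $\alpha_k\ge\Gamma$, so $B_k\succeq mI$ and $0<\eta_k\le1/m$ whenever $x_k\ne0$. Orthogonality gives

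$$\alpha_k|v_kv_{k+1}|=|(u_{k+1},Du_k)|\le L\|x_k\|\,\|x_{k+1}\|.$$

Thus $q_{k+1}\ge q_k-\Lambda\kappa/\Gamma$, and the assertion follows by induction for small $\varepsilon$.

The sequences with $\alpha_0\le\Gamma+K\Lambda$ form a compact set. At $\varepsilon=0$ all $v_k$ vanish. Since $D$ is positive definite, (12) then gives $q_k\ge\theta_0$, $B_kx_k\ne0$ and $\eta_k>0$. By continuity and compactness, the assertion holds uniformly for small $\varepsilon$. □

We can now answer the first question of Sect. 2.

**Theorem 1** *Let $0<\theta<q$, $K\ge1$ and $\Lambda\ge0$. There are a real matrix $A\in\mathscr A(m,L)$ and a real vector $r_0\ne0$ such that Method 1 satisfies*

$$\|r_{k+1}\|>\theta\|r_k\|\qquad(0\le k<K)\tag{13}$$

*for all shifts $\omega_k\ge0$ and $\alpha_k>0$ obeying (5). The order of $A$ is $8$ if $\Lambda=0$, and $3K+5$ otherwise.*

*Proof* Fix $\varepsilon>0$ for which both lemmas hold. Let $\mathscr P$ be the compact set of sequences that satisfy (5) with $\omega_k\in[0,\infty]$, $\alpha_k\ge0$ and $\alpha_0\le\varepsilon^{-2}$. By Lemma 1, only shifts in $\mathscr P$ need to be considered, provided that we take $s\ge\varepsilon^{-2}$.

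*Step 1: choice of $\delta$.* Define

$$\hat r_0=r_0,\qquad \hat r_{k+1}=\hat r_k-\eta_k\hat B_k\hat r_k,\qquad \hat B_k(u,v,w)=(Du,\ \alpha_kv,\ \alpha_kw+\delta u),$$

where $\eta_k$ minimizes $\|\hat r_{k+1}\|$. All three components of $\hat r_k=(u_k,v_k,w_k)$ are real. For $\delta=0$ this is the iteration of Lemma 2. By compactness, we can fix $\delta\in(0,\delta_0]$ such that, throughout $\mathscr P$,

$$\hat B_k\hat r_k\ne0,\qquad\eta_k>0,\qquad\|\hat r_{k+1}\|>\theta\|\hat r_k\|\qquad(0\le k<K).\tag{14}$$

*Step 2: we show that*

$$JY(\omega)\hat r_k\ne0\qquad(0\le k<K,\ 0\le\omega\le\infty).\tag{15}$$

Otherwise $Y(\omega)\hat r_k$ has the form $(y,0,0)$. Applying $Y(\omega)^{-1}$ shows that $v_k=0$, so $k\ge1$, and that

$$(\omega I+D)w_k=\delta u_k\quad\text{if }\omega<\infty,\qquad w_k=0\quad\text{if }\omega=\infty.\tag{16}$$

Let $\Lambda=0$, so that all $\alpha_j$ equal some $\alpha$. In step $j$, both $v_j$ and $\delta u_j-(D-\alpha I)w_j$ are multiplied by $1-\eta_j\alpha$. Hence $v_k=0$ implies $\alpha>0$ and $\delta u_k=(D-\alpha I)w_k$. Together with (16), this gives $w_k=0$ and then $u_k=0$, contrary to (14).

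Let $\Lambda>0$. Then $u_k=P_k(D)u_0$ and $w_k=\delta F_k(D)u_0$, where

$$P_k(\lambda)=\prod_{j<k}(1-\eta_j\lambda),\qquad F_0=0,\qquad F_{j+1}=(1-\eta_j\alpha_j)F_j-\eta_jP_j .$$

The matrix $D$ has $K+1$ distinct eigenvalues and $u_0$ has no zero entry. So no nonzero polynomial in $D$ of degree at most $K$ annihilates $u_0$. Since all $\eta_j>0$, the polynomial $F_k$ has degree exactly $k-1$. For finite $\omega$, the polynomial $(\omega+\lambda)F_k-P_k$ has degree at most $k$ and takes the value $-\prod_{j<k}(1+\eta_j\omega)\neq0$ at $\lambda=-\omega$. Both alternatives in (16) are therefore impossible, and (15) holds.

*Step 3: choice of $s$.* Suppose that (13) fails along a sequence $s\to\infty$, with shifts in $\mathscr P$ that may depend on $s$. Pass to a subsequence on which the shifts converge in $\mathscr P$, and let $\hat r_k$ correspond to their limit. We prove by induction that $r_k\to\hat r_k$ for $k\le K$.

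Assume this for some $k<K$, and let $\omega$ be the limit of $\omega_k$. The direction (7), divided by $s$, tends to $JY(\omega)\hat r_k$. This vector is nonzero by (15). Since $Y(\omega)$ preserves vectors with real components, its first component is zero and its other components are purely imaginary. It is therefore orthogonal to $\hat r_k$, and (3) gives $r_{k+1/2}\to\hat r_k$.

In (8) we have $t\to0$ and $z-\alpha_k\to0$. So the next direction tends to $\hat B_k\hat r_k\ne0$, and $r_{k+1}\to\hat r_{k+1}$.

Now (14) implies (13) far along the subsequence, a contradiction. Hence every sufficiently large $s$ has the required property. □

For the original method, with $\omega_k=\alpha_k=\alpha$, let $\mathrm{IT}(A,r_0,\alpha)$ be the least $k$ with $\|r_k\|\le\mathrm{tol}\,\|r_0\|$, or $\infty$ if there is none. Minimizing this number over $\alpha$ is the tuning procedure used in the experiments of [10].

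**Corollary 1** *For $0<\mathrm{tol}<1$,*

$$\max_{A\in\mathscr A(m,L),\ r_0\ne0}\ \ \min_{\alpha>0}\ \mathrm{IT}(A,r_0,\alpha)=\left\lceil\frac{\ln(1/\mathrm{tol})}{\ln(1/q)}\right\rceil\ge\frac{\kappa-1}2\ln\frac1{\mathrm{tol}},$$

*and the maximum is attained by a real system of order eight.*

*Proof* Denote the ceiling by $N$. The upper bound $N$ follows from (4), and the case $N=1$ is then trivial. If $N>1$, then $q^{N-1}>\mathrm{tol}$. Apply Theorem 1 with $\Lambda=0$, $K=N-1$ and $\theta<q$ such that $\theta^K>\mathrm{tol}$. The last inequality follows from $\ln(1/q)\le2/(\kappa-1)$. □

**Remark 2** By (1), HSS needs at most $\lceil\frac12\sqrt\kappa\ln(\sqrt\kappa/\mathrm{tol})\rceil$ iterations on the same system. For $\kappa=10^6$ and $\mathrm{tol}=10^{-5}$, HSS stops within $9211$ iterations, whereas MRHSS needs more than $5.7$ million for every $\alpha$. Since the $\omega_k$ are arbitrary in Theorem 1, Corollary 1 also holds for the two-shift method of [2] with both shifts tuned.

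## 4 Normal matrices and two examples

From now on $\omega_k=\alpha_k=\alpha$, and we omit the arguments of $M_1$ and $M_2$. For real $A$, define the asymptotic convergence factor of MRHSS by

$$\varrho(A,\alpha)=\sup_{0\neq r_0\in\mathbb R^n}\ \limsup_{k\to\infty}\|r_k\|^{1/k}.$$

Let $G(\beta,\gamma)=(I-\gamma M_2)(I-\beta M_1)$, and let $\rho(\cdot)$ denote the spectral radius. If $A$ is normal, an eigenvector of $A$ with eigenvalue $h+is$ is also an eigenvector of $M_1$ and $M_2$, with eigenvalues

$$\mu_1=\frac{h+is}{\alpha+h},\qquad\mu_2=\frac{h+is}{\alpha+is}.$$

They satisfy

$$0<\operatorname{Re}\mu_1<1,\qquad\operatorname{Re}\mu_2=\frac{\alpha h+s^2}{\alpha^2+s^2}>0.\tag{17}$$

The next theorem turns information about fixed step sizes into an exact orbit of the nonlinear method. If divergent step sizes separate $(0,0)$ from the HSS choice $(1,1)$, the line searches can stay on the side of $(0,0)$ forever. The proof borrows the map that Nash [7] used to construct equilibria.

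**Theorem 2** *Let $A$ be real and normal with positive definite Hermitian part, and let $\alpha>0$ and $0<\chi<1$. Suppose that $\rho(G(\beta,\gamma))>1$ whenever $\beta,\gamma\ge0$ and $\max\{\beta,\gamma\}=\chi$. Then there are $\beta,\gamma\in(0,\chi)$ and a real unit vector $r_0$ for which MRHSS satisfies*

$$\beta_k=\beta,\qquad\gamma_k=\gamma,\qquad\|r_k\|=\rho(G(\beta,\gamma))^k\qquad(k\ge0).$$

*Proof* Split $\mathbb R^n$ into mutually orthogonal invariant subspaces $V_j$, each belonging to a real eigenvalue or to a conjugate pair. On $V_j$, the two half-steps with real step sizes multiply squared norms by

$$P_j(\beta)=|1-\beta\mu_{1j}|^2\qquad\text{and}\qquad Q_j(\gamma)=|1-\gamma\mu_{2j}|^2.$$

For a probability vector $w$, let $\beta(w)$ minimize $\sum_jw_jP_j(\beta)$ on $[0,\chi]$. Then let $\gamma(w)$ minimize $\sum_jw_jP_j(\beta(w))Q_j(\gamma)$ on $[0,\chi]$. By (17), $P_j>0$ on $[0,\chi]$, and both objectives are strictly convex quadratics with negative slope at zero. So $\beta(w)$ and $\gamma(w)$ are positive and continuous. Put

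$$f_j=P_j(\beta(w))Q_j(\gamma(w)),\qquad\bar f=\sum_jw_jf_j.$$

Zero is feasible in both minimizations, so $\bar f\le1$.

By Brouwer's theorem, the map

$$w_j\mapsto\frac{w_j+(f_j-\bar f)_+}{1+\sum_i(f_i-\bar f)_+}$$

of the probability simplex into itself has a fixed point $w$. Some index with $w_j>0$ has $f_j\le\bar f$, and its fixed point equation forces $\sum_i(f_i-\bar f)_+=0$. Hence $f_j\le\bar f$ for all $j$, with equality whenever $w_j>0$.

For $\beta=\beta(w)$ and $\gamma=\gamma(w)$, we obtain $\rho(G(\beta,\gamma))^2=\bar f\le1$. By hypothesis, $\beta,\gamma<\chi$. Both step sizes are therefore unconstrained minimizers.

Choose $r_0$ whose component in $V_j$ has squared norm $w_j$. The first MRHSS iteration uses $(\beta,\gamma)$ and changes these squared norms to $\bar fw_j$. Their proportions are unchanged, and induction completes the proof. □

**Example 1** Consider

$$-\Delta u+c\,\frac{\partial u}{\partial x}=f\quad\text{in }(0,1)^2,$$

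with periodic boundary conditions in $x$ and homogeneous Dirichlet conditions in $y$. This is a channel version of the first test problem in [10]. We use five-point central differences with mesh size $1/l$, where $l\ge3$. We assume $0\le c\le2l$, so that the cell Péclet number $c/(2l)$ is at most one.

The matrix $A$ is real and normal. Its orthonormal Fourier modes are indexed by $(j,p)$ with $0\le j<l$ and $1\le p<l$. The eigenvalues $h+is$ are given by

$$h=4l^2\Big(\sin^2\frac{\pi j}{l}+\sin^2\frac{\pi p}{2l}\Big),\qquad s=cl\sin\frac{2\pi j}{l}.\tag{18}$$

The extreme eigenvalues of $H$ are $m\in[8,\pi^2]$, attained at $(0,1)$, and $L\asymp l^2$. Since $\|G(1,1)\|=\rho(G(1,1))=\max|\alpha-h|/(\alpha+h)$, the optimal HSS factor is $\sigma=1-\Theta(1/l)$ for every $c$.

One iteration of (2) multiplies the modulus of a Fourier coefficient by

$$g(\beta,\gamma)=|1-\beta\mu_1|\,|1-\gamma\mu_2|.$$

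We first examine step sizes that are bounded and stay away from one. For $0<\tau\le1/2$, put

$$\Sigma_\tau=\{x\in[0,1/\tau]:|x-1|\ge\tau\}.$$

In Lemma 3 and Theorem 3, all constants depend only on $\tau$, and $C$ may change from line to line.

**Lemma 3** *Put $T=c^2/(\alpha+m)$. There are constants $T_0$ and $C$ such that, if $T\ge T_0$, two modes have factors $g_1,g_2$ with*

$$g_1(\beta,\gamma)\,g_2(\beta,\gamma)\ge\exp\big(2(\beta+\gamma)-C/T\big)\qquad(\beta,\gamma\in\Sigma_\tau).\tag{19}$$

*Proof* Let $a=\alpha+m$, $j=\lceil\sqrt a\,\rceil$ and $p=\lfloor c/4\rfloor$. We have $a\le j^2\le2a\le8l^2/T$ and $c^2\ge8T$. For large $T_0$ it follows that $j\le l/4$ and $1<p\le l/2$.

We use the modes $(j,1)$ and $(j,p)$. Both have $s\asymp c\sqrt a$, and $\alpha\le c\sqrt a$. The first has $h\asymp a$, so

$$\operatorname{Re}\mu_1\le1,\qquad|\mu_1|^2\gtrsim T,\qquad|\mu_2-1|=\frac{|h-\alpha|}{|\alpha+is|}\lesssim T^{-1/2}.$$

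The second has $h\asymp c^2$, so

$$\operatorname{Re}\mu_2\le1+\frac{\alpha h}{s^2}\lesssim1,\qquad|\mu_2|^2\gtrsim T,\qquad|\mu_1-1|=\frac{|is-\alpha|}{\alpha+h}\lesssim T^{-1/2}.$$

In either half-step, therefore, one mode has an eigenvalue $\xi$ with $|\xi-1|\lesssim T^{-1/2}$. The other has an eigenvalue $\nu$ with $\operatorname{Re}\nu\lesssim1$ and $|\nu|^2\gtrsim T$.

Let $x\in\Sigma_\tau$. For large $T_0$,

$$|1-x\xi|\ge\max\{1-2x,\ \tau/2\}\ge e^{-C_1x},\qquad C_1=4\ln(2/\tau),$$

as one sees by treating $x\le1/4$ and $x\ge1/4$ separately. Choose $C_2$ with $e^{2(C_1+2)x}\le1+C_2x$ on $[0,1/\tau]$. Completing the square gives

$$|1-x\nu|^2\ge1+C_2x-\frac{(C_2+2\operatorname{Re}\nu)^2}{4|\nu|^2}\ge e^{2(C_1+2)x}\Big(1-\frac CT\Big).$$

Thus $|1-x\xi|\,|1-x\nu|\ge e^{2x-C/T}$ for large $T_0$. Applying this to both half-steps proves (19). □

**Theorem 3** *For every $\tau\in(0,1/2]$ there are constants $c_0$ and $C$ with the following property. In Example 1, let $c_0\le c\le2l$ and $\alpha>0$. Then there is a set $\mathscr I$ of at most three Fourier modes such that, for every $r_0$ and all step sizes $\beta_k,\gamma_k\in\Sigma_\tau$, however chosen, the recurrence (2) satisfies*

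$$\|r_k\|\ge e^{-Ck/c^2}\min_{\phi\in\mathscr I}|(r_0,\phi)|\qquad(k\ge0).$$

*Proof* The norm $\|r_k\|$ is at least any weighted geometric mean of the moduli of its Fourier coefficients. It therefore suffices to find at most three modes for which a fixed weighted geometric mean of the factors is at least $e^{-C/c^2}$ on $\Sigma_\tau^2$.

*Case 1: $T<T_0$.* For large $c_0$ we have $\alpha\gtrsim c^2$. The mode $(1,1)$ has $h\asymp1$ and $s\asymp c$, so

$$\frac{\operatorname{Re}\mu_1}{|\mu_1|}\le\frac hs\lesssim\frac1c,\qquad\frac{\operatorname{Re}\mu_2}{|\mu_2|}\le\frac hs+\frac s\alpha\lesssim\frac1c .$$

By (11), its factor is at least $e^{-C/c^2}$. This holds for all real $\beta$ and $\gamma$.

*Case 2: $T\ge T_0$ and $\alpha\le2m/\tau$.* Here $T\gtrsim c^2$, and (19) gives $g_1g_2\ge e^{-C/c^2}$.

*Case 3: $T\ge T_0$ and $\alpha>2m/\tau$.* The mode $(0,1)$ has $0<\mu_1<\mu_2=m/\alpha<\tau/2$. Since $1-y\ge e^{-2y}$ on $[0,1/2]$, its factor satisfies $g_0\ge\exp(-2m(\beta+\gamma)/\alpha)$. By (19),

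$$g_0\,(g_1g_2)^{m/\alpha}\ge\exp\Big(-\frac{Cm(\alpha+m)}{\alpha c^2}\Big),$$

and $m(\alpha+m)/\alpha\le2\pi^2$.

In each case the exponents of the factors sum to at least one, so normalizing them preserves the bound. □

Combining Theorems 2 and 3 answers the second question of Sect. 2, with no assumption on the step sizes.

**Theorem 4** *There is an absolute constant $C$ such that the matrix of Example 1, with $l\ge3$ and $0\le c\le2l$, satisfies*

$$1-\frac{C}{1+c^2}\ \le\ \inf_{\alpha>0}\varrho(A,\alpha)\ \le\ 1-\frac1{8(1+c^2)} .$$

*Proof* For the upper bound take $\alpha=m$. By (18), $s^2\le c^2h$. Hence $\operatorname{Re}\mu_1\ge1/2$ and $|\mu_1|^2\le1+c^2$ for every mode. As in [10, Theorem 2], it follows from (3) that

$$\|r_{k+1}\|^2\le\|r_{k+1/2}\|^2\le\Big(1-\frac1{4(1+c^2)}\Big)\|r_k\|^2 .$$

For the lower bound take $\tau=1/2$, so that $[0,1/2]\subset\Sigma_\tau$. Choose $T_0$ larger than the constant in (19), and let $c_0$ be the corresponding constant in Theorem 3. For $c<c_0$ the bound is trivial once $C\ge1+c_0^2$. So let $c\ge c_0$ and fix $\alpha>0$.

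If $T<T_0$, take a real $r_0$ with a nonzero coefficient in the mode $(1,1)$. The MRHSS step sizes are real, and Case 1 above gives $\varrho(A,\alpha)\ge e^{-C/c^2}$.

If $T\ge T_0$, then (19) gives $g_1g_2>1$ whenever $\beta,\gamma\ge0$ and $\max\{\beta,\gamma\}=1/2$. Theorem 2 applies with $\chi=1/2$. It yields $\beta,\gamma\in(0,1/2)$ with $\varrho(A,\alpha)\ge\rho(G(\beta,\gamma))$. Now apply Theorem 3 with these constant step sizes to a vector with no zero Fourier coefficient. This gives $\rho(G(\beta,\gamma))\ge e^{-C/c^2}$.

In both cases $\varrho(A,\alpha)\ge1-C/c^2$, which proves the theorem after adjusting $C$. □

**Remark 3** With both methods optimally tuned, the ranking of their convergence factors changes at $c\asymp\sqrt l$. MRHSS is faster for $c\ll\sqrt l$, which is consistent with the experiments in [10]. HSS is faster for $c\gg\sqrt l$. At any fixed cell Péclet number in $(0,1]$, MRHSS needs $\Theta(l^2)=\Theta(\kappa)$ iterations per digit in the worst case, against $\Theta(l)$ for HSS.

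**Remark 4** Theorem 1 of [10] asserts that the two successive line searches minimize $\|r_{k+1}\|$ jointly in $(\beta_k,\gamma_k)$. In Example 1 with $\alpha=\sqrt{mL}$, a joint minimizer would give $\|r_{k+1}\|\le\|G(1,1)r_k\|\le\sigma\|r_k\|$. This contradicts Theorem 4 for $c=2l$ and large $l$, so the assertion does not hold. Its proof uses a derivative taken along a ray, whereas varying $\beta_k$ also changes the direction of $r_{k+1/2}$.

**Remark 5** Suppose both line searches minimize $\|Wr\|$, where $W$ is real, nonsingular and commutes with $H$ and $S$. Then $Wr_k$ obeys the Euclidean method, and Theorem 4 is unchanged. For Example 1 this covers the error norm and the $H^{-1}$-norm of the residual.

Changing the norm in only one half-step can do more harm, as the next example shows.

**Example 2** In the weighted variant [9], as recorded in [4, Eqs. (3) and (5)], $\beta_k$ minimizes $\|r_{k+1/2}\|$ and $\gamma_k$ minimizes $\|(\alpha I+H)^{-1}r_{k+1}\|$. This variant is reported to converge unconditionally. Take

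$$A=\operatorname{diag}(1+4\sqrt3\,i,\ 13),\qquad\alpha=1,\qquad r_0=(13,49)^T.$$

Then $M_2=\operatorname{diag}(1,13)$ and $M_1=\operatorname{diag}(a_1,a_2)$, with $a_1=(1+4\sqrt3\,i)/2$ and $a_2=13/14$.

The entries of $M_1r_0$ have equal moduli, so $\beta_0=(a_1^{-1}+a_2^{-1})/2$. Both entries of $r_{1/2}$ then have modulus $7|a_1-a_2|=\sqrt{597}$. Next, $\gamma_0$ minimizes $49|1-\gamma|^2+|1-13\gamma|^2$, which gives $\gamma_0=31/109$. The entries of $r_1$ therefore have moduli

$$\frac{\sqrt{597}}{109}\,(78,294)=\frac{6\sqrt{597}}{109}\,(13,49).$$

The step sizes depend only on the ratio of the two moduli, so the calculation repeats:

$$\|r_k\|=\Big(\frac{6\sqrt{597}}{109}\Big)^k\|r_0\|,\qquad\frac{6\sqrt{597}}{109}>1.34 .$$

With these step sizes, the variant diverges exponentially on a complex positive definite system of order two.

**Remark 6** A suitable pair of norms does retain the HSS rate. Let $\alpha=\sqrt{mL}$, let $\beta_k$ minimize $\|(\alpha I+S)^{-1}r_{k+1/2}\|$, and choose $\gamma_k$ as in Example 2. Comparison with unit steps, as in the argument of [3], gives

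$$\|(\alpha I+H)^{-1}r_{k+1}\|\le\sigma\|(\alpha I+S)^{-1}r_{k+1/2}\|\le\sigma\|(\alpha I+H)^{-1}r_k\|$$

for every $A\in\mathscr A(m,L)$. Evaluating these norms requires additional shifted solves.

## 5 Conclusions

On $\mathscr A(m,L)$, tuning a constant shift cannot improve the worst-case iteration count that MRHSS attains with the midpoint shift. This count is proportional to $\kappa$, whereas that of HSS is at most proportional to $\sqrt\kappa$, up to a logarithm. The gap between $\kappa$ and $\sqrt\kappa$ also appears in the asymptotic convergence factors for convection–diffusion in a periodic channel at a fixed cell Péclet number in $(0,1]$.

Two questions remain open. Theorem 1 does not cover shifts $\alpha_k$ that may jump by arbitrary amounts chosen after the matrix is known. Theorem 4 concerns the worst initial vector, and Theorem 3 extends its lower bound to almost every initial vector only while the step sizes remain in $\Sigma_\tau$. We have not proved that the line searches typically stay in that set.
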